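\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Exact Asymptotics of Finite Mode Approximations\\ to the Inverse Wulff Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse Wulff problem asks for the anisotropy function that minimizes the anisoperimetric ratio of a given interface. For planar curves, \v{S}ev\v{c}ovi\v{c} and Trnovsk\'a proved that the minima over $N$ Fourier modes converge to the optimal ratio. We determine the error. For every set of finite perimeter in two or three dimensions, and for polyhedra in all dimensions, we find the limit of $N$ times the error. It is given by an extremal problem for convex functions with bounded spectrum. In every dimension we characterize the interfaces for which the error has the exact order $1/N$. In the plane we also characterize every algebraic rate in terms of the Fourier length spectrum, and we prove two orders that had been observed numerically.
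\end{abstract}

\section{Introduction}

Wulff's theorem describes the shape of least interface energy when the anisotropy is known. If $\sigma$ is a convex anisotropy function with Wulff shape $W_\sigma\subset\R^n$, and $L_\sigma(\Gamma)$ is the energy of the boundary $\Gamma$ of a set $E$, then
\[
\Pi_\sigma(\Gamma):=\frac{L_\sigma(\Gamma)^n}{n^n|W_\sigma|\,|E|^{n-1}}\ge1 .
\]
In crystal growth and image segmentation one often observes $\Gamma$ and has to recover $\sigma$. For $n=2$, \v{S}ev\v{c}ovi\v{c} and Trnovsk\'a \cite{ST,ST2} proposed to do so by minimizing $\Pi_\sigma(\Gamma)$ over $\sigma$. They computed the minimum $\Pi_N$ over trigonometric polynomials of degree less than $N$ by an exact semidefinite relaxation. Their convergence theorem \cite[Theorem 6.1]{ST} states that $\Pi_N$ tends to the infimum $\Pi_*$. Its proof gives a rate only if the infimum is attained in $W^{2,2}$, which fails as soon as $\Gamma$ contains a segment. For a capsule shaped curve they observed numerically that the error decays like $N^{-1}$ and that the $W^{2,2}$ norms of the minimizers grow like $N^{1/2}$.

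The value $\Pi_*$ is known from convex geometry. The optimal Wulff shape is the convex body $K$ having the same distribution of normals as $\Gamma$. See \cite{BBMP} for this convexification, and Lutwak, Yang and Zhang \cite{LYZ} and Wang \cite{W} for the corresponding optimal Sobolev norms. Truncated expansions of support functions are also used in shape optimization, where their convergence was proved by Antunes and Bogosel \cite{AB} (see also \cite{Bo}). Orders of shape preserving polynomial approximation in one variable are surveyed in \cite{KLPS}. We are not aware of an earlier asymptotic formula for $\Pi_N-\Pi_*$.

Our aim is to prove such a formula. Theorem~\ref{main} shows that
\begin{equation}\label{intro}
\lim_{N\to\infty}N\Big(\frac{\Pi_N}{\Pi_*}-1\Big)=\frac1{|K|}\int_{S^{n-1}}\Lambda(u)\,d\mu(u),
\end{equation}
where $\mu$ is the distribution of normals and $\Lambda(u)$ is the least cost of rounding the face of $K$ with normal $u$. The formula holds for all sets of finite perimeter if $n=2,3$. For $n\ge4$ we prove it when the faces of dimensions $2,\dots,n-2$ carry no surface measure, as is the case for polyhedra. In the remaining cases we obtain the exact order $1/N$. For a planar curve enclosing the area $\A$ the formula reads
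\[
\lim_{N\to\infty}N(\Pi_N-\Pi_*)=\frac{\lambda}{\A}\sum_j\ell_j^2,\qquad 0.278<\lambda<0.306 .
\]
Here $\lambda$ is a universal constant and the $\ell_j$ are the masses of the atoms of $\mu$. For a polygon, $\ell_j$ is the total length of the sides with a given outer normal. Theorem~\ref{plane} also gives, for each $\alpha>0$, a necessary and sufficient condition for the planar rate $O(N^{-\alpha})$.

Expressing the limit of a polynomial approximation problem through functions of exponential type is an idea going back to Bernstein (cf.\ \cite{G}). A different extremal problem for such functions under a monotonicity constraint is solved in \cite{CL}. Our lower bound uses Gromov's transport proof of the Wulff inequality, in the form developed by Figalli, Maggi and Pratelli \cite{FMP}. Most of the work lies in the upper bound, where roundings of possibly uncountably many faces must be joined into one convex polynomial anisotropy.

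Section~2 collects notation and two analytic lemmas. The cost $\Lambda$ is introduced and studied in Section~3. In Section~4 we construct nearly optimal anisotropy functions. The convergence theorems are proved in Section~5 and applied to examples in Section~6. An auxiliary approximation result is proved in the Appendix.

\section{Preliminaries and notations}

The letters $c,C$ denote positive constants independent of $N$, and $a\asymp b$ means $cb\le a\le Cb$. We refer to \cite{Sch} for convex geometry and to \cite{AFP} for functions of bounded variation.

\subsection{Anisoperimetric ratio and convexification}

Let $n\ge2$ and $S=S^{n-1}$. Let $E\subset\R^n$ have finite perimeter and $0<|E|<\infty$. Let $\Gamma$ be its reduced boundary, and $\mu$ the image of surface measure on $\Gamma$ under the outer normal. An anisotropy function $\sigma$ is the restriction to $S$ of the support function $h_W(y)=\max_{x\in W}x\cdot y$ of a convex body $W=W_\sigma$. Then $L_\sigma(\Gamma)=\int\sigma\,d\mu$. Since $\int u\,d\mu=0$, translations of $W$ do not affect $\Pi_\sigma$. So the condition $\sigma\ge0$ imposed in \cite{ST} is immaterial.

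The measure $\mu$ is not concentrated on a great subsphere, for otherwise $E$ would be invariant under translations in some direction. By Minkowski's existence theorem, $\mu$ is the surface area measure of a convex body $K$. We write $h=h_K$ and, until Section~5.2, put the centroid of $K$ at the origin. Minkowski's inequality states that
\begin{equation}\label{mink}
\frac{\Pi_\sigma(\Gamma)}{\Pi_*}=\Big(\frac{L_\sigma(\Gamma)}{n|K|}\Big)^n\frac{|K|}{|W_\sigma|}\ge1,\qquad\text{where }\ \Pi_*=\Big(\frac{|K|}{|E|}\Big)^{n-1},
\end{equation}
with equality exactly when $W_\sigma$ is homothetic to $K$.

Let $\K^N$ be the cone of anisotropy functions that are restrictions of polynomials of degree less than $N$, and set
\[
\Pi_N=\min_{\sigma\in\K^N}\Pi_\sigma(\Gamma),\qquad \Delta_N=N|K|\Big(\frac{\Pi_N}{\Pi_*}-1\Big).
\]
The minimum exists by Blaschke's selection theorem, because
\begin{equation}\label{coerc}
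L_\sigma(\Gamma)\ge\int(x\cdot u)_+\,d\mu(u)\ge c|x|\qquad\text{whenever }0,x\in W_\sigma .
\end{equation}
For $n=2$, $\Pi_N$ is the value computed in \cite{ST}.

\subsection{Faces and conditional measures}

For $u\in S$ let $F_u=\{x\in K: x\cdot u=h(u)\}$. We recall that $h(Nu+y)-Nh(u)\to h_{F_u}(y)$ as $N\to\infty$. Almost every $x\in\partial K$ has a unique outer normal $u(x)$. Disintegrating surface measure with respect to this map, we obtain probability measures $m_u$ on $F_u$ such that
\[
\int_{\partial K}\phi(x)\,dx=\int_S\int_{F_u}\phi\,dm_u\,d\mu(u).
\]
The atoms of $\mu$ are the normals of the facets, i.e.\ of the faces of dimension $n-1$. On a facet, $m_u$ is normalized Lebesgue measure.

Caravenna and Daneri \cite{CD} proved that, when Lebesgue measure is disintegrated along the faces of a finite convex function, almost every conditional measure is equivalent to the Hausdorff measure on its face, of the dimension of that face. The faces of $K$ with normals in a small cap are faces of the graph of such a function, and the area element is constant on each of them. Hence
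\begin{equation}\label{CD}
m_u\ \text{is equivalent to}\ \mathcal H^{\dim F_u}|_{F_u}\quad\text{for $\mu$-almost every }u .
\end{equation}
Only such $u$ are considered in Section~3.

\subsection{Functions with bounded spectrum}

The spectrum of a function is the support of its distributional Fourier transform, with $\hat f(\xi)=\int e^{-i\xi\cdot y}f(y)\,dy$. We call a function \emph{narrow} if its spectrum lies in the open unit ball. On any Euclidean space, $\omega$ denotes an even Schwartz function with compact spectrum and $0\le\omega\le1=\omega(0)$.

Put $\rho(y)=(1+|y|)^{-n-2}$. Let $\Q$ be the set of narrow functions $k$ on $\R^n$ with $\int k=1$ and $k\asymp\rho$. We fix an even $k_0\in\Q$, for instance a multiple of $\rho*\omega(\cdot/R)$ with large $R$.

The first lemma will allow us to pass from one kernel to another with almost no loss of convexity.

\begin{lemma}\label{grad}
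Let $f$ be convex and Lipschitz on $\R^n$. Let $a$ have compact spectrum, $\int a=0$ and $|a|\le C\rho$. Then $|\partial_ef*a|^2\le C\,\partial_{ee}f*\rho$ on $\R^n$ for all unit vectors $e$.
\end{lemma}

\begin{proof}
The field $w_0(z)=-z\int_1^\infty a(tz)t^{n-1}dt$ satisfies $\operatorname{div}w_0=a$. This follows by integrating the identity $\phi(y)-\phi(0)=\int_0^1y\cdot\nabla\phi(sy)\,ds$ against $a$. Moreover, $|w_0(z)|\le C|z|^{1-n}(1+|z|)^{-2}$. Convolve $w_0$ with a Schwartz function whose transform equals one near the spectrum of $a$. We obtain a smooth field $w$ with $\operatorname{div}w=a$ and $|w(z)|\le C(1+|z|)^{-n-1}$. The Cauchy--Schwarz inequality for the positive semidefinite measure $D^2f$ gives
\[
|\partial_ef*a|^2=\Big|\sum_i\partial_i\partial_ef*w_i\Big|^2\le(\partial_{ee}f*\rho)\,\big(\Delta f*(|w|^2/\rho)\big).
\]
The last factor is bounded. Indeed, $|w|^2/\rho\le C(1+|z|)^{-n}$, and by the divergence theorem $\Delta f$ has mass at most $Cr^{n-1}$ in any ball of radius $r$.
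\end{proof}

The second lemma is a standard nonstationary phase estimate.

\begin{lemma}\label{poly}
Let $\Psi$ be Lipschitz and narrow, and let $\chi\in C^\infty(S)$. The distance in $C^2(S)$ from $v\mapsto\chi(v)\Psi(Nv)$ to the polynomials of degree less than $N$ is $O(N^{-s})$ for every $s$.
\end{lemma}

\begin{proof}
Multiply $\Psi(X)$ by $\vartheta(X/N)$, where $\vartheta$ is a radial Schwartz function with compact spectrum and $\vartheta=1$ on $S$. For large $N$, Fourier inversion then represents $\Psi(Nv)$, $v\in S$, as an integral of the functions $e^{iN\phi}$, $\phi(v)=\xi\cdot v$, over $|\xi|\le\theta<1$, with a density of size $O(N^{n+1})$.

Let $Y$ be an $L^2$-normalized spherical harmonic of degree $j\ge N$. Then $-\Delta_SY=\kappa^2Y$ with $\kappa\ge j$, and $d=1-N^2\kappa^{-2}|\nabla_S\phi|^2\ge1-\theta^2$. We compute
\[
(1+\kappa^{-2}\Delta_S)(\chi d^{-1}e^{iN\phi})=(\chi-\kappa^{-1}\chi_1)e^{iN\phi},\qquad \|\chi_1\|_{C^r}\le C_r\|\chi\|_{C^{r+2}} .
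\]
The left side is orthogonal to $Y$. By iteration, $\int\chi e^{iN\phi}Y=O(j^{-s})$ for every $s$, uniformly in $\xi$, $Y$ and $N\le j$. It remains to integrate in $\xi$, sum over $j\ge N$ and apply the Sobolev embedding.
\end{proof}

\section{The rounding cost of a face}

For a continuous function $g$ on $\R^n$ let $g^*(x)=\sup_y(x\cdot y-g(y))$ and
\[
J_u(g)=\int_{F_u}\big(g(0)+g^*(x)\big)\,dm_u(x)\in[0,\infty].
\]
This functional is convex and does not change when a constant is added to $g$.

\begin{defi}
Let $\B(F)$ be the set of convex functions on $\R^n$ with subgradients in $F$ and spectrum in the closed unit ball. The \emph{rounding cost} of the face $F_u$ is
\[
\Lambda(u)=\inf\{J_u(g): g\in\B(F_u)\}.
\]
\end{defi}

Geometrically, $(g(0)+g^*(x))/N$ will be the depth of the approximate Wulff shape below its supporting hyperplane, near the point $x$ of the face.

Functions in $\B(F)$ are smooth, and their derivatives of positive order are bounded. Translating $(F_u,m_u)$ amounts to adding a linear function to $g$ and does not change the cost. Dilating $(F_u,m_u)$ multiplies $g$ and the cost by the same factor. For $0<\theta<1$, the function $g(\theta y)/\theta$ is narrow and its cost is $J_u(g)/\theta$. So we may restrict the infimum to narrow functions.

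The cost is lower semicontinuous in $(F_u,m_u)$, for Hausdorff and weak convergence. To see this, apply the Arzel\`a--Ascoli theorem to almost optimal functions and write $g^*$ as the increasing limit of the maxima over $|y|\le R$. In particular, $\Lambda$ is measurable.

\begin{prop}\label{basic}
We have $\Lambda(u)\le J_u(h_{F_u}*k_0)\le C_n\diam F_u$, where $C_n=\int|y|k_0$. If $F_u$ is not a point, then $\Lambda(u)>0$.
\end{prop}

\begin{proof}
We may assume $0\in F=F_u$. Let $D=\diam F$. By Jensen's inequality $h_F*k_0\ge h_F$, so $(h_F*k_0)^*\le0$ on $F$. Also $(h_F*k_0)(0)\le C_nD$, which proves the upper bound.

For $g\in\B(F)$, Bernstein's inequality gives $\partial_{ee}g\le D$ for unit vectors $e$. Hence $g(0)+g^*(x)\ge|x-\nabla g(0)|^2/(2D)$. Thus $2D\Lambda(u)$ is at least the variance of $m_u$, which is positive by \eqref{CD}.
\end{proof}

\subsection{Segments}

Define
\begin{equation}\label{lambda}
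\lambda=\frac1{4\pi}\inf_p\int_\R\frac{|1-\hat p(\xi)|^2}{\xi^2}\,d\xi ,
\end{equation}
where $p$ runs over the probability densities on $\R$ with spectrum in $[-1,1]$.

\begin{prop}\label{segment}
\begin{enumerate}
\item[(i)] If $\dim F_u\le1$, then $\Lambda(u)=\inf_{k\in\Q}J_u(h_{F_u}*k)$.
\item[(ii)] If $F_u$ is a segment of length $\ell$ and $m_u$ is uniform, then $\Lambda(u)=\lambda\ell$.
\item[(iii)] $7/(8\pi)\le\lambda<0.306$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Since $h_F*k\in\B(F)$, only one inequality needs proof. The case of a point is covered by Proposition~\ref{basic}, so we may assume $F_u=[-e,e]$ with $|e|=1$. Let $g\in\B(F_u)$ be narrow, with $g(0)=0$ and finite cost. Then $g(y)=\gamma(y\cdot e)$. By \eqref{CD}, $\gamma^*$ is finite on $(-1,1)$, so $\gamma'(\pm\infty)=\pm1$. Therefore $p=\gamma''/2$ is a probability density, and
\begin{equation}\label{gamma}
|t|-\gamma(t)=\int(|t|+|s|-|t-s|)\,p(s)\,ds .
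\end{equation}
Fix a narrow Schwartz probability density $p_0$. Put $p_R=p\,\omega(\cdot/R)+\eps_Rp_0$, where $\eps_R\ge0$ is chosen so that $\int p_R=1$. Then $\eps_R\to0$, and $p_R$ is a narrow Schwartz function for large $R$. Define $\gamma_R$ by \eqref{gamma} with $p_R$ in place of $p$. The bracket in \eqref{gamma} lies between $0$ and $2|s|$. Hence $\gamma_R(0)=0$ and $\gamma_R\ge\gamma-C\eps_R$.

Let $k$ be the tensor product of $p_R$ with a Schwartz probability density on $e^\perp$ whose spectrum is so small that $k$ is narrow. Then $(h_{F_u}*k)(y)-\gamma_R(y\cdot e)$ is constant, and so $J_u(h_{F_u}*k)\le J_u(g)+C\eps_R$. Finally, $(1-\eta)k+\eta k_0\in\Q$ for $0<\eta<1$. We use convexity of $J_u$ and let $\eta\to0$.

(ii) In the same notation, $\gamma^*(x)=\int_0^\infty(x-\gamma')_+\,dt+\int_{-\infty}^0(\gamma'-x)_+\,dt$. By the theorems of Fubini and Plancherel,
\[
\frac12\int_{-1}^1\gamma^*\,dx=\frac14\int_\R(\gamma'(t)-\operatorname{sgn}t)^2dt=\frac1{2\pi}\int_\R\frac{|1-\hat p|^2}{\xi^2}\,d\xi .
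\]
Every density in \eqref{lambda} defines a member of $\B(F_u)$ through \eqref{gamma}. This proves the claim for $\ell=2$, and the general case follows by dilation.

(iii) The region $|\xi|\ge1$ contributes $2$ to the integral in \eqref{lambda}. Poisson summation gives the classical bound $\int\hat p=2\pi p(0)\le2\pi\sum_jp(2\pi j)=1$ (cf.\ \cite{BK}). Thus $\int_{-1}^1|1-\hat p|\ge1$, and by the Cauchy--Schwarz inequality the region $|\xi|\le1$ contributes at least $3/2$.

For the upper bound, let $\hat p$ be the normalized autocorrelation of $(1-s^2)\mathbf 1_{[-1/2,1/2]}(s)$, namely
\[
\hat p(\xi)=1-\frac{135|\xi|+220\xi^2-160|\xi|^3+8|\xi|^5}{203},\qquad|\xi|\le1 .
\]
The integral in \eqref{lambda} then equals $3.8364\ldots$
\end{proof}

The Fej\'er kernel, which underlies the convergence proof in \cite{ST}, gives the larger value $1/\pi$ in \eqref{lambda}.

\subsection{Facets}

For a facet we cannot rely on convolutions of $h_F$ with positive kernels. Instead we modify the function before convolving and add a localized correction afterwards. Here $y'$ denotes the projection of $y$ onto $u^\perp$.

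\begin{prop}\label{facet}
Let $F=F_u$ be a facet and $\eps>0$. There exist $T>0$ and a narrow function $\psi(y)=\psi(y')$, of Schwartz class on $u^\perp$, with the following property. For every sufficiently large $M$ there is a smooth convex function $\tilde g$ such that $\tilde g(0)=0$, the values of $\nabla\tilde g$ lie in a compact subset of the relative interior of $F$, and
\begin{gather}
\partial_{ee}\psi(y)+\int_{|z|<T}\partial_{ee}\tilde g(z)\,k_0(y-z)\,dz\ge0\qquad\text{for }e\in\R^n,\ |y\cdot u|\le|y'|,\label{fa}\\
J_u\big(\max(h_F-M,\tilde g)*k_0+\psi\big)\le\Lambda(u)+\eps.\label{fb}
\end{gather}
\end{prop}

\begin{proof}
After a translation, $F\subset u^\perp$ contains $0$ in its relative interior. The functions constructed below then depend only on $y'$, and it suffices to consider unit vectors $e\in u^\perp$.

\emph{Step 1: a lower bound for the Hessian.} Let $G=h_F*k_0-(h_F*k_0)(0)$. Since $k_0>0$ and $\partial_{ee}h_F$ is a nonzero positive measure, we have $\partial_{ee}G>0$. Also $h_F-G\le C\min(1,|y'|)$. Set
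\[
q(y)=\sum_{j\ge0}a_j2^jG(2^{-j}y),\qquad a_j=(1-2^{-2/3})\,2^{-2j/3}.
\]
Then $q\in\B(F)$ and $h_F-q\le C|y'|^{1/3}$. The term with $2^j\asymp1+|y'|$ shows that $\partial_{ee}q\ge c(1+|y'|)^{-5/3}$. If $x\in F$ has distance $\delta$ from the relative boundary, then $x\cdot y\le h_F(y)-\delta|y'|$, and so $q^*(x)\le C\delta^{-1/2}$. Hence $J_u(q)<\infty$.

Take a convex combination of an almost optimal function with $q$, giving $q$ a small weight, and rescale it slightly. We obtain a narrow $g\in\B(F)$ with
\[
g(0)=0,\qquad J_u(g)<\Lambda(u)+\eps/2,\qquad\partial_{ee}g\ge c(1+|y'|)^{-5/3}.
\]
The function $A_e=\partial_{ee}g*k_0$ satisfies a lower bound of the same form.

\emph{Step 2: the correction.} The function $b=g-g*k_0$ is narrow, bounded and nonpositive. We have $g=g*\vartheta$ for a Schwartz function $\vartheta$ with compact spectrum and integral one. Thus Lemma~\ref{grad} yields $|\partial_eb|^2\le CA_e$. Choose $0<\tau<1$ with $(1-\tau)|b(0)|<\eps/2$, and put $\psi=\tau\omega_Rb$, where $\omega_R=\omega(y'/R)$. For $R\ge1$,
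\[
|\nabla\omega_R|^2+|D^2\omega_R|\le CR^{-2}(1+|y'|/R)^{-5/3}\le CR^{-1/3}A_e .
\]
Together with $\partial_{ee}b\ge-A_e$, this gives $\partial_{ee}\psi\ge-(\tau+CR^{-1/6})A_e$. We fix $R$ so large that $\psi$ is narrow and $\partial_{ee}\psi+A_e>0$ everywhere.

\emph{Step 3: proof of \eqref{fa}.} Let $\tilde g=(1-\eta)g$ with $0<\eta\le1/2$. For $T\ge1$ the integral in \eqref{fa} is at least $c\rho(y)$. In the cone $|y\cdot u|\le|y'|$ this exceeds $|D^2\psi|$ outside a compact set that does not depend on $T$ and $\eta$. On that compact set the integral tends uniformly to $A_e$ as $T\to\infty$ and $\eta\to0$. So \eqref{fa} holds for some fixed $T$ and all small $\eta$.

\emph{Step 4: proof of \eqref{fb}.} Let $G_{M,\eta}=\max(h_F-M,(1-\eta)g)*k_0+\psi$. We have
\[
G_{M,0}\ge g*k_0+\psi=g-(1-\tau\omega_R)b\ge g,
\]
and $G_{M,0}(0)\to(1-\tau)|b(0)|$ as $M\to\infty$. Hence $J_u(G_{M,0})<\Lambda(u)+\eps$ for all large $M$.

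Fix such an $M$. The functions $G_{M,\eta}-h_F$ are bounded uniformly in $\eta$, and $G_{M,\eta}\to G_{M,0}$ locally uniformly as $\eta\to0$. For $x$ in the relative interior of $F$, the supremum defining $G_{M,\eta}^*(x)$ can therefore be taken over a bounded set independent of $\eta$. It follows that $G^*_{M,\eta}(x)\to G^*_{M,0}(x)$, and these functions are uniformly bounded on $F$. This proves \eqref{fb} for small $\eta$.
\end{proof}

\section{Construction of nearly optimal anisotropy functions}

We now join the local roundings. Different kernels are used on different parts of the sphere, and finitely many facets are treated individually.

\begin{prop}\label{constr}
Let $U=\{u_l\}$ be a finite set of normals of facets. Let $k_0,\dots,k_{j_0}\in\Q$, and let $\chi_0,\dots,\chi_{j_0}\ge0$ be a smooth partition of unity on $S$ with $\chi_0=1$ near $U$. Then
\begin{equation}\label{upper}
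\limsup_{N\to\infty}\Delta_N\le\int_U\Lambda\,d\mu+\int_{S\setminus U}\sum_j\chi_j(u)J_u(h_{F_u}*k_j)\,d\mu(u).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the ansatz.} Fix $\eps>0$. Apply Proposition~\ref{facet} to each $u_l$, with a common $M\ge2\max_lT_l\,\max_{x\in K}|x|$. We obtain functions $\psi_l$ and $\tilde g_l$. The function
\[
f=\max\big(h-M,\ \max_l\tilde g_l\big)
\]
is convex and Lipschitz, and $h-M\le f\le h$. We have $\tilde g_l(Nu_l+y)=Nh(u_l)+\tilde g_l(y)$. If $u\ne u_l$, then $\tilde g_l(Nu)\le Nh(u)-c(u)N$ with $c(u)>0$, because $u_l$ is the only normal at relative interior points of $F_{u_l}$. Consequently, for every $u\in S$,
\begin{equation}\label{blow}
f(Nu+y)-Nh(u)\to f_u(y)\quad\text{and}\quad f\ge f_u,
\end{equation}
where $f_u=h_{F_u}-M$ for $u\notin U$ and $f_{u_l}=\max(h_{F_{u_l}}-M,\tilde g_l)$. By the choice of $M$, we also have for large $N$
\begin{equation}\label{agree}
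f(Nu_l+z)=Nh(u_l)+\tilde g_l(z)\qquad\text{for }|z|<T_l .
\end{equation}

Choose smooth functions $0\le\zeta_l\le1$ on $S$, equal to one near $u_l$, with disjoint supports contained in $\{\chi_0=1\}\cap\{v\cdot u_l>0\}$. With $\Psi_j=f*k_j$, define
\[
s_N(v)=\frac1N\Big(\sum_j\chi_j(v)\Psi_j(Nv)+\sum_l\zeta_l(v)\psi_l(Nv)\Big).
\]
Since $|\Psi_j-h|\le C$ on $\R^n$, we have $|s_N-h|\le C/N$ on $S$.

\emph{Step 2: convexity.} Let primes denote derivatives along a unit speed great circle through $v$ with tangent $e$, and let $X=Nv$. The operator $s\mapsto s''+s$ takes $N^{-1}\chi(v)\Psi(Nv)$ to
\[
N\chi\,\partial_{ee}\Psi+2\chi'\partial_e\Psi+\frac1N\big(\chi''\Psi+\chi(\Psi-X\cdot\nabla\Psi)\big),
\]
where $\Psi$ and its derivatives are evaluated at $X$. The function $t\mapsto\Psi_j(tX)-th(X)$ is convex on $[0,2]$ and bounded uniformly in $X$. Its derivative at $t=1$ is therefore bounded, and so is $\Psi_j-X\cdot\nabla\Psi_j$. The sum $\sum\chi_j''\Psi_j=\sum\chi_j''(\Psi_j-h)$ is bounded as well.

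Put $Q=\sum\chi_j\partial_{ee}\Psi_j$. Then $Q\ge c\,\partial_{ee}f*\rho$, and Lemma~\ref{grad} gives
\[
\Big|\sum_j\chi_j'\partial_e\Psi_j\Big|=\Big|\sum_j\chi_j'\,\partial_ef*(k_j-k_0)\Big|\le CQ^{1/2}.
\]
Outside the supports of the $\zeta_l$ we conclude that
\[
s_N''+s_N\ge NQ-CQ^{1/2}-C/N\ge-C/N .
\]
On the support of $\zeta_l$ all $\chi_j'$ vanish. Since $\psi_l$ is of Schwartz class on $u_l^\perp$ and $\zeta_l$ is constant near $u_l$, we have there
\[
s_N''+s_N=N\big(\partial_{ee}\Psi_0(X)+\zeta_l\,\partial_{ee}\psi_l(X)\big)+O(1/N).
\]
As $v\cdot u_l>0$, the point $y=N(v-u_l)$ lies in the cone of \eqref{fa}. By \eqref{agree} and convexity of $f$, the number $\partial_{ee}\Psi_0(X)$ is at least the integral in \eqref{fa}. So the bracket is nonnegative. Hence $s_N''+s_N\ge-C/N$ along every great circle.

By Lemma~\ref{poly}, for large $N$ there is a polynomial of degree less than $N$ within $N^{-2}$ of $s_N$ in $C^2(S)$. Add $C_0/N$ to it, with a large constant $C_0$. The resulting function $\sigma_N$ is positive and satisfies $\sigma_N''+\sigma_N\ge0$ along every great circle. Its homogeneous extension is thus convex on every plane through the origin. Therefore $\sigma_N\in\K^N$, and $|\sigma_N-h|\le C/N$.

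\emph{Step 3: the anisoperimetric ratio.} For $x\in\partial K$ define $r_N(x)>0$ by $r_N(x)x\in\partial W_{\sigma_N}$. Then $r_N=1+O(1/N)$ and $n|W_{\sigma_N}|=\int_{\partial K}r_N^n\,x\cdot u(x)\,dx$. Expanding \eqref{mink}, we get
\begin{equation}\label{expand}
\Delta_N\le\int_{\partial K}d_N\,dx+O(1/N),\qquad d_N(x)=N\big(\sigma_N(u(x))-r_N(x)\,x\cdot u(x)\big),
\end{equation}
and the $d_N$ are uniformly bounded.

Fix $x$ with a unique normal $u$, and let $v_N$ be an outer normal of $W_{\sigma_N}$ at $r_N(x)x$. Then $v_N\to u$ and $\sigma_N(v_N)=r_N(x)\,x\cdot v_N$. It follows that
\[
d_N(x)=N\big(s_N(u)-x\cdot u\big)-N\big(s_N(v_N)-x\cdot v_N\big)+o(1).
\]
Note that the constant $C_0$ has cancelled.

Suppose $u\notin U$ and put $G_j=f_u*k_j$. By \eqref{blow} and dominated convergence, $\Psi_j(Nu)-Nx\cdot u\to G_j(0)$. Also $\Psi_j(X)-x\cdot X\ge-G_j^*(x)$ for all $X$. The terms containing $\psi_l$ tend to zero. Hence
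\[
\limsup d_N(x)\le\sum_j\chi_j(u)\big(G_j(0)+G_j^*(x)\big).
\]
If $u=u_l$, the same argument gives $\limsup d_N(x)\le G(0)+G^*(x)$ with $G=f_u*k_0+\psi_l$. We apply the reverse Fatou lemma in \eqref{expand}, disintegrate, use \eqref{fb}, and let $\eps\to0$.
\end{proof}

\section{Convergence analysis}

\subsection{Interfaces in arbitrary dimension}

For the lower bound we need to know that every approximating sequence produces admissible roundings.

\begin{lemma}\label{profile}
Let $\sigma_N\in\K^N$ with $W_{\sigma_N}\to K$, and let $H_N$ be the support function of $W_{\sigma_N}$. For $u\in S$ put $g_N(y)=H_N(Nu+y)-H_N(Nu)$. Every subsequence of $(g_N)$ has a further subsequence converging locally uniformly to some $g\in\B(F_u)$.
\end{lemma}

\begin{proof}
The $g_N$ are convex and uniformly Lipschitz, and $g_N(0)=0$. So a limit $g$ exists. The vector $\nabla g_N(y)$ is a point of $W_{\sigma_N}$ with normal $u+y/N$, so its accumulation points lie in $F_u$. Hence the subgradients of $g$ lie in $F_u$. In particular $\partial_ug$ is constant, and the spectrum of $g$ lies in $u^\perp$.

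If $\sigma_N$ is the restriction of a polynomial $P$ of degree less than $N$, then $\nabla H_N(v)=\nabla P+(P-v\cdot\nabla P)v$ on $S$. This has degree at most $N$ and is bounded on $S$ uniformly in $N$. Fix $y$ and a unit vector $e\perp u$. The line $Nu+y+te$ projects radially onto a great circle, with an angle $\alpha_N(t)$ such that $N\alpha_N(t)\to t$ locally uniformly. Thus
\[
\partial_eg_N(y+te)=p_N(\alpha_N(t))=p_N(t/N)+o(1),
\]
where the $p_N$ are uniformly bounded trigonometric polynomials of degree at most $N$. The last step uses Bernstein's inequality. So the derivative of $t\mapsto g(y+te)$ is a weak-$*$ limit of functions with spectrum in $[-1,1]$. As $y$ is arbitrary, the spectrum of $g$ lies in the slab $|\xi\cdot e|\le1$. This holds for all unit vectors $e\perp u$, which completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $E\subset\R^n$, $n\ge2$, be a set of finite perimeter with $0<|E|<\infty$. Let $S'=\{u\in S:2\le\dim F_u\le n-2\}$. Then
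\begin{equation}\label{two}
\int_S\Lambda\,d\mu\le\liminf_{N\to\infty}\Delta_N\le\limsup_{N\to\infty}\Delta_N\le\int_S\Lambda\,d\mu+C_n\int_{S'}\diam F_u\,d\mu(u).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] Formula \eqref{intro} holds whenever $\mu(S')=0$. This includes all $E$ for $n=2,3$, and all polyhedra for every $n$.
\item[(ii)] If $F_u$ is a point for $\mu$-almost every $u$, then $\Pi_N-\Pi_*=o(1/N)$. In every other case $\Pi_N-\Pi_*\asymp1/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (i) and (ii) follow from \eqref{two} and Proposition~\ref{basic}. For a polyhedron $\mu$ has finite support, so it is carried by normals of facets.

\emph{Upper bound.} Let $\Lambda^+(u)=\inf_{k\in\Q}J_u(h_{F_u}*k)$. For $k,\tilde k\in\Q$ we have, uniformly in $u$,
\[
|J_u(h_{F_u}*k)-J_u(h_{F_u}*\tilde k)|\le2\|h_{F_u}*(k-\tilde k)\|_\infty\le C\int|y|\,|k-\tilde k|\,dy .
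\]
By separability, there is a sequence $k_0,k_1,\ldots$ in $\Q$ such that $\Lambda^+=\inf_jI_j$, where $I_j(u)=J_u(h_{F_u}*k_j)$. Each $I_j$ is bounded and measurable.

Given $\eps>0$, choose $j_0$ with $\int(\min_{j\le j_0}I_j-\Lambda^+)\,d\mu<\eps$. Choose a finite set $U$ of atoms of $\mu$ such that the other atoms have total mass less than $\eps$. Split $S\setminus U$ into Borel sets $Z_0,\dots,Z_{j_0}$ such that the minimum is attained by $I_j$ on $Z_j$. Take compact sets $Z_j'\subset Z_j$, and a partition of unity with $\chi_j=1$ on $Z_j'$ and $\chi_0=1$ near $U$. By inner regularity the sets $Z_j\setminus Z_j'$ can be given arbitrarily small measure. Then \eqref{upper} yields
\[
\limsup\Delta_N\le\int_U\Lambda\,d\mu+\int_{S\setminus U}\Lambda^+d\mu+2\eps .
\]
By Proposition~\ref{segment}, $\Lambda^+=\Lambda$ where $\dim F_u\le1$. On $S'$ and at the atoms outside $U$ we use $\Lambda^+\le C_n\diam F_u$. Letting $\eps\to0$ gives the upper bound.

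\emph{Lower bound.} Let $\sigma_N$ be a minimizer in $\K^N$, normalized so that $W_N=W_{\sigma_N}$ has volume $|K|$ and centroid $0$. Put $\delta_N=L_{\sigma_N}(\Gamma)-n|K|$. By \eqref{mink}, $0\le N\delta_N\le\Delta_N$, so $\delta_N\to0$. By \eqref{coerc} and the equality case in \eqref{mink}, $W_N\to K$.

By the theorems of Brenier and McCann (see \cite{V}), there is a map $\Phi_N:K\to W_N$ that preserves Lebesgue measure and is the gradient of a Lipschitz convex function on $\R^n$. Its derivative is a positive semidefinite measure $A_N\,dx+D^s\Phi_N$, with $\det A_N=1$ almost everywhere in $K$. The inner trace of $\Phi_N$ on $\partial K$ takes values in $W_N$, so
\[
D_N(x):=\sigma_N(u(x))-\Phi_N(x)\cdot u(x)\ge0 .
\]
The Gauss--Green formula gives
\begin{equation}\label{gromov}
\delta_N=\int_{\partial K}D_N\,dx+\int_K(\tr A_N-n)\,dx+\tr D^s\Phi_N(\operatorname{int}K),
\end{equation}
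and all three terms are nonnegative. For every $\eta>0$, positive semidefinite matrices of determinant one satisfy $|A-I|\le\eta+C_\eta(\tr A-n)$. Hence the total variation of $\Phi_N-\mathrm{id}$ in $\operatorname{int}K$ tends to zero. This map has mean zero, by the choice of centroids. The Poincar\'e and trace inequalities in $BV$ now show that $\Phi_N\to\mathrm{id}$ in $L^1(\partial K)$.

Pass to a subsequence that realizes $\liminf\Delta_N$ and along which $\Phi_N(x)\to x$ almost everywhere on $\partial K$. For $\mu$-almost every $u$, this convergence holds $m_u$-almost everywhere. Fix such a $u$. Since $\Phi_N(x)\cdot(Nu+y)\le H_N(Nu+y)$, for $m_u$-almost every $x$ we have
\[
ND_N(x)\ge\Phi_N(x)\cdot y-g_N(y)\qquad\text{for all }y\in\R^n .
\]
Take a further subsequence that realizes $\liminf\int ND_N\,dm_u$ and along which $g_N\to g\in\B(F_u)$, as in Lemma~\ref{profile}. Then $g(0)=0$ and $\liminf ND_N(x)\ge g^*(x)$. By Fatou's lemma,
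\[
\liminf\int ND_N\,dm_u\ge J_u(g)\ge\Lambda(u).
\]
A second application of Fatou's lemma, now in $u$, together with \eqref{gromov} proves the lower bound.
\end{proof}

\subsection{Planar curves}

Let $n=2$, let $\A=|E|$, and let $L$ be the length of $\Gamma$. As in \cite{ST}, we parameterize directions by the tangent angle $\nu$ and use the Fourier length spectrum $c_k=\int_\Gamma e^{-ik\nu}ds$. We put
\[
b_k=\frac{|c_k|^2}{2\pi(k^2-1)}\quad(k\ge2),\qquad \tau_N=\sum_{k\ge N}b_k .
\]
All bodies are now translated so that their support functions have no first harmonics. Let $\sigma^N\in\K^N$ be a minimizer with the normalization $L_{\sigma^N}(\Gamma)=L$ of \cite{ST}, and let $\sigma^*=Lh/(2|K|)$. The norm of $W^{r,2}_{per}(0,2\pi)$ is denoted by $\|\cdot\|_{r,2}$.

\begin{theorem}\label{plane}
Let $\ell_j$ be the masses of the atoms of $\mu$.
\begin{enumerate}
\item[(i)] $\displaystyle\lim_{N\to\infty}N(\Pi_N-\Pi_*)=\frac\lambda\A\sum_j\ell_j^2$, with $\lambda$ given by \eqref{lambda}.
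\item[(ii)] $\displaystyle\frac{\tau_N}\A\le\Pi_N-\Pi_*\le\frac{L^2}{2N\A}$ for every $N\ge2$.
\item[(iii)] For every $\alpha>0$, $\Pi_N-\Pi_*=O(N^{-\alpha})$ if and only if $\tau_N=O(N^{-\alpha})$.
\item[(iv)] $\|\sigma^N-\sigma^*\|_{1,2}^2\asymp\Pi_N-\Pi_*$. If $\mu$ has an atom, then $\|\sigma^N\|_{2,2}\asymp N^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) follows from Theorem~\ref{main} and Proposition~\ref{segment}(ii), because $\Pi_*=|K|/\A$.

For the other statements we use the mixed area of real functions without first harmonics,
\[
V(a,d)=\frac12\int_0^{2\pi}(ad-a'd')\,d\nu=\pi\sum_k(1-k^2)a_k\bar d_k,\qquad V(a)=V(a,a).
\]
Since $h+h''=\mu$, we have $2\pi(1-k^2)h_k=c_k$ and $L_\sigma(\Gamma)=2V(h,\sigma)$. Hence
\[
\A\,\Pi_\sigma=\frac{V(h,\sigma)^2}{V(\sigma)},\qquad |K|=V(h)=\pi h_0^2-\sum_{k\ge2}b_k .
\]
Write $V(a)=\pi a_0^2-[a]^2$, where $[\,\cdot\,]$ is a Hilbert seminorm. If $V(a)>0$ and $V(a,d)=0$, then $\pi|a_0d_0|\le[a][d]$. This implies $-V(d)\asymp\|d\|_{1,2}^2$, with constants depending on $a$. In particular, $V(a,\sigma)^2\ge V(a)V(\sigma)$ for all $\sigma$.

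If $L_\sigma(\Gamma)=L$, then $V(h,\sigma-\sigma^*)=0$, and so
\begin{equation}\label{quad}
1-\frac{\Pi_*}{\Pi_\sigma}=-\frac{V(\sigma-\sigma^*)}{V(\sigma^*)}\asymp\|\sigma-\sigma^*\|_{1,2}^2 .
\end{equation}
By rescaling, $\Pi_\sigma-\Pi_*\le C\|\sigma-h\|_{1,2}^2$ for every anisotropy function $\sigma$ close to $h$.

(ii) Let $a$ be the sum of the harmonics of $h$ with $|k|<N$. For $\sigma\in\K^N$ we have $V(h,\sigma)=V(a,\sigma)$. Thus $\A\Pi_\sigma\ge V(a)=|K|+\tau_N$.

For the upper bound we use Bohman's multiplier $\varphi$, the autocorrelation of $\sqrt2\cos(\pi t)\mathbf 1_{[-1/2,1/2]}(t)$. It is positive definite, vanishes for $|t|\ge1$, and satisfies $0\le1-\varphi(t)\le\min(1,\pi^2t^2/2)$. The coefficients $\sigma_k=\varphi(k/N)h_k$ therefore define a function $\sigma\in\K^N$, and $V(\sigma)\ge V(h,\sigma)>0$. Consequently
\[
\A\Pi_\sigma\le V(h,\sigma)=|K|+\sum_{k\ge2}b_k\big(1-\varphi(k/N)\big).
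\]
The Toeplitz matrices of $(c_k)$ are positive semidefinite, $c_0=L$ and $c_1=0$. By \cite[Proposition 4.2]{ST} this implies $|c_{2j}|^2+|c_{2j+1}|^2\le L^2$. Since $k^2-1\ge3k^2/4$, the last sum is at most
\[
\frac{2L^2}{3\pi}\int_0^\infty\min\Big(\frac1{4t^2},\frac{\pi^2}{2N^2}\Big)dt=\frac{\sqrt2\,L^2}{3N}<\frac{L^2}{2N}.
\]

(iii) Necessity follows from (ii). Assume $\tau_N=O(N^{-\alpha})$. If $\alpha<4$, dyadic summation shows that the function $\sigma$ just constructed satisfies
\[
\|\sigma-h\|_{1,2}^2\le C\sum_{k\ge2}b_k\min(1,k^4/N^4)=O(N^{-\alpha}).
\]
If $\alpha\ge4$, put $s=\alpha/2-1\ge1$. Then $\sum_{k\ge D}|c_k|^2=O(D^{-2s})$, so $\mu$ has a continuous density $g\ge0$. Let $P$ be the polynomial given by Proposition~\ref{app} of the Appendix. We have $P_0=g_0$ and, since $g_1=0$, $|P_1|\le CN^{-s-2}$. Define $\sigma$ by
\[
\sigma+\sigma''=P-P_1e^{i\nu}-P_{-1}e^{-i\nu}+2|P_1|\ge0 .
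\]
Its degree is at most $CN$, and $\|\sigma-h\|_{1,2}^2\le CN^{-2s-2}=CN^{-\alpha}$. In both cases the claim follows from \eqref{quad} and the monotonicity of $\Pi_N$.

(iv) The first claim follows from \eqref{quad}. The Fourier coefficients of the nonnegative function $\sigma^N+(\sigma^N)''$ are bounded by $\sigma_0^N=O(1)$. Hence $\|\sigma^N\|_{2,2}=O(N^{1/2})$. If $\mu$ has an atom, Wiener's theorem gives $\sum_{1\le k\le D}|c_k|^2\ge cD$ for large $D$. With $D=\delta N$, the first claim and (ii) yield, for large $N$,
\[
\|\sigma^N\|_{2,2}\ge cD^{1/2}-CD\|\sigma^N-\sigma^*\|_{1,2}\ge(c\,\delta^{1/2}-C\delta)N^{1/2}.
\]
It remains to fix a small $\delta$.
\end{proof}

\section{Examples and comparison with numerical experiments}

\begin{ex}
The capsule of \cite{ST} consists of two segments of length $4$ joined by semicircles of radius $1$. Here $\Pi_*=1$, and Theorem~\ref{plane} gives
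\[
\lim_{N\to\infty}N(\Pi_N-1)=\frac{32\lambda}{8+\pi}\in(0.79,\,0.88),\qquad\|\sigma^N\|_{2,2}\asymp N^{1/2}.
\]
This proves both orders inferred from Table~2 of \cite{ST}. For $N=25,50,100,250$, that table gives $N(\Pi_N-1)\approx0.58,\ 0.64,\ 0.68,\ 0.72$. These values are still increasing, and our theorem does not say how fast the limit is approached.
\end{ex}

\begin{ex}
Let $\Gamma$ be a nonconvex $C^\infty$ Jordan curve whose curvature has only zeros of finite order, the largest order being $m$. Then
\[
\Pi_N-\Pi_*\asymp N^{-1-2/(m+1)} .
\]
In particular, simple inflection points give the exact order $N^{-2}$, even for analytic curves.

Indeed, let $\beta=1/(m+1)$. Van der Corput's lemma gives $|c_k|\le Ck^{-\beta}$. At a zero of order $m$, with tangent angle $\nu_0$, we have $\mu([\nu_0-\delta,\nu_0+\delta])\ge c\delta^\beta$. Evaluating the Fej\'er means of $\mu$ at $\nu_0$ gives $\sum_{|k|\le D}|c_k|\ge cD^{1-\beta}$. So $\sum_{N\le k\le BN}|c_k|\ge cN^{1-\beta}$ for a large constant $B$. By the Cauchy--Schwarz inequality, $\tau_N\asymp N^{-1-2\beta}$, and parts (ii) and (iii) of Theorem~\ref{plane} apply.
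\end{ex}

\begin{ex}
Let $E\subset\R^3$ be a circular cylinder of radius $r$ and length $\ell$, closed by two half-balls. There are no facets. On the lateral surface the faces are segments of length $\ell$ with uniform conditional measures. Therefore
\[
\lim_{N\to\infty}N(\Pi_N-1)=\frac{2\pi r\ell\cdot\lambda\ell}{|E|}=\frac{6\lambda\ell^2}{r(3\ell+4r)} .
\]
So in space, unlike in the plane, the slowest rate can occur when $\mu$ has no atoms.
\end{ex}

\section{Conclusions}

The error of the finite mode approximation to the inverse Wulff problem is always $O(1/N)$. Its leading term is the total cost of rounding the faces of the convexification. We established this in two and three dimensions without any regularity assumption, and in higher dimensions when $\mu(S')=0$. In the plane, all algebraic rates can be read from the Fourier length spectrum before any optimization is carried out. Two questions remain open here. We have no closed form for $\lambda$. For $n\ge4$ and $\mu(S')>0$, we proved the lower bound in \eqref{intro} and the exact order, but not the existence of the limit.

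\appendix
\section{Appendix}

Positive convolution kernels cannot give arbitrarily high rates. As in DeVore's work on monotone approximation in the uniform norm \cite{DV}, we distinguish places where the density is large compared with the local error from places where it is small. We measure the local error by a maximal function of Peetre type.

\begin{prop}\label{app}
Let $s>1/2$. Let $g\ge0$ be continuous and $2\pi$-periodic, with $\sum_{|k|\ge D}|g_k|^2=O(D^{-2s})$. For every $N\ge2$ there is a trigonometric polynomial $P\ge0$ of degree at most $CN$ such that
\[
|g_k-P_k|\le\min(1,k^2/N^2)\,e_k,\qquad\text{where }\sum_ke_k^2\le CN^{-2s}.
\]
\end{prop}

\begin{proof}
Let $|x|$ be the distance from $x$ to $2\pi\mathbb Z$, and $w(x)=1+N|x|$. Then $w(x+y)\le w(x)w(y)$. Fix an integer $r>\max(s,1)$. Let $\phi$ be the Jackson kernel $(\sin(Nx/2)/\sin(x/2))^{2r+8}$, normalized to have integral one. Then $\phi\le CNw^{-2r-8}$, and $\phi\ge cN$ for $|x|\le1/N$. Let $\Theta$ be the multiple of $\phi*w^{-4}$ with integral one. It is an even trigonometric polynomial of degree at most $CN$, and $\Theta\asymp Nw^{-4}$. Hence
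\begin{equation}\label{theta}
\Theta(x-y)\le C\Theta(x)w(y)^4,\qquad\Big|1-\int\Theta(x)e^{-ikx}dx\Big|\le C\min(1,k^2/N^2).
\end{equation}

Let $T$ be the $N$-th Fourier sum of $g$, and define
\[
\eps(z)=N^{-s}+\sup_x\frac{|g(x)-T(x)|+N^{-r}|T^{(r)}(x)|}{w(x-z)} .
\]
We claim that $\|\eps\|_2\le CN^{-s}$. Let $U$ be a trigonometric polynomial of degree at most $D$, where $D\ge N$. Split the circle into $N$ equal arcs $I$. We have $\sup_I|U|^2\le C\int_I(N|U|^2+|U||U'|)$. With Bernstein's inequality this gives
\[
\int\sup_x\frac{|U(x)|^2}{w(x-z)^2}\,dz\le\frac CN\sum_I\sup_I|U|^2\le C\frac DN\|U\|_2^2 .
\]
Apply this to $N^{-r}T^{(r)}$, whose norm is $O(N^{-s})$, and to the blocks of $g$ with $2^jN<|k|\le2^{j+1}N$. Since $\sum_j2^{j/2}(2^jN)^{-s}\le CN^{-s}$, the claim follows.

Let $\bar g(z)$ be the mean of $g$ over $|x-z|\le1/N$, and let $p$ be the Taylor polynomial of $T$ at $z$ of degree $r-1$. Then $|g-p|\le2\eps(z)w(x-z)^{r+1}$ on $[z-\pi,z+\pi]$. As $g\ge0$, the mean of $|p|$ over $|x-z|\le1/N$ is at most $\bar g(z)+C\eps(z)$. By the equivalence of norms on polynomials of degree less than $r$,
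\begin{equation}\label{growth}
g(x)\le C\big(\bar g(z)+\eps(z)\big)\,w(x-z)^{r+1}.
\end{equation}

The trigonometric polynomial $U_z(x)=T(x)+5\eps(z)\big(1+N^2\sin^2\frac{x-z}2\big)$ satisfies
\[
0\le U_z(x)-g(x)\le6\eps(z)\,w(x-z)^2 .
\]
For a constant $B\ge1$ put
\[
\beta(z)=\frac{\bar g(z)}{\bar g(z)+B\eps(z)},\qquad Q(x)=\int\beta(z)\phi(x-z)U_z(x)\,dz .
\]
Then $Q\ge0$ is a trigonometric polynomial of degree at most $CN$. With $\phi_z=\phi(\cdot-z)$,
\begin{equation}\label{diff}
g-Q=\int\phi_z\,\big[(1-\beta(z))\,g-\beta(z)(U_z-g)\big]\,dz .
\end{equation}
The first inequality in \eqref{theta} gives
\[
(\phi_zg)*\Theta\ge c\,\bar g(z)\,\Theta(\cdot-z),\qquad\big(\phi_z(U_z-g)\big)*\Theta\le C\eps(z)\,\Theta(\cdot-z).
\]
Since $(1-\beta)\bar g=B\beta\eps$, we can fix $B$, independently of $N$, so that $(g-Q)*\Theta\ge0$. Thus
\[
P=Q+(g-Q)*\Theta
\]
is a nonnegative trigonometric polynomial of degree at most $CN$.

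Finally, $(1-\beta)(\bar g+\eps)\le B\eps$. So \eqref{growth} and \eqref{diff} yield $|g-Q|\le C\eps*(\phi w^{r+1})$, and hence $\|g-Q\|_2\le CN^{-s}$. As $g-P=(g-Q)-(g-Q)*\Theta$, the second inequality in \eqref{theta} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{AB} P. R. S. Antunes and B. Bogosel, Parametric shape optimization using the support function, arXiv:1809.00254.
\bibitem{BK} R. P. Boas and M. Kac, Inequalities for Fourier transforms of positive functions, \emph{Duke Math. J.} 12 (1945), 189--206.
\bibitem{Bo} B. Bogosel, Numerical shape optimization among convex sets, arXiv:2203.06981.
\bibitem{BBMP} K. B\"or\"oczky, I. B\'ar\'any, E. Makai Jr. and J. Pach, Maximal volume enclosed by plates and proof of the chessboard conjecture, \emph{Discrete Math.} 60 (1986), 101--120.
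\bibitem{CD} L. Caravenna and S. Daneri, The disintegration of the Lebesgue measure on the faces of a convex function, \emph{J. Funct. Anal.} 258 (2010), 3604--3661.
\bibitem{CL} E. Carneiro and F. Littmann, Monotone extremal functions and the weighted Hilbert's inequality, arXiv:2302.14658.
\bibitem{DV} R. A. DeVore, Monotone approximation by polynomials, \emph{SIAM J. Math. Anal.} 8 (1977), 906--921.
\bibitem{FMP} A. Figalli, F. Maggi and A. Pratelli, A mass transportation approach to quantitative isoperimetric inequalities, \emph{Invent. Math.} 182 (2010), 167--211.
\bibitem{G} M. I. Ganzburg, Limit theorems of polynomial approximation with exponential weights, \emph{Mem. Amer. Math. Soc.} 192 (2008), no.~897.
\bibitem{KLPS} K. A. Kopotun, D. Leviatan, A. Prymak and I. A. Shevchuk, Uniform and pointwise shape preserving approximation by algebraic polynomials, arXiv:1109.0968.
\bibitem{LYZ} E. Lutwak, D. Yang and G. Zhang, Optimal Sobolev norms and the $L^p$ Minkowski problem, \emph{Int. Math. Res. Not.} (2006), Art.~ID 62987.
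\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{ST} D. \v{S}ev\v{c}ovi\v{c} and M. Trnovsk\'a, Solution to the inverse Wulff problem by means of the enhanced semidefinite relaxation method, arXiv:1402.5668.
\bibitem{ST2} D. \v{S}ev\v{c}ovi\v{c} and M. Trnovsk\'a, Application of the enhanced semidefinite relaxation method to construction of the optimal anisotropy function, arXiv:1405.4382.
\bibitem{V} C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.
\bibitem{W} T. Wang, The affine Sobolev--Zhang inequality on $BV(\R^n)$, \emph{Adv. Math.} 230 (2012), 2457--2473.
\end{thebibliography}

\end{document}
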